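\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\newtheorem{pbm}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}

\begin{document}
\title{Sharp Worst-Case Limits of Trajectory Compression in Distributed MPC of Integrator Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how far the planned trajectories exchanged in distributed model predictive control (MPC) can be compressed by a code that must work for every team size, topology and delay pattern. Agents are scalar integrator chains of order $k$ that track constant way-points and each other's plans in a unit workspace. Each plan must be recovered from its own packet, within $\eps=e^{-\ell}$ over $N$ steps. For unconstrained infinite-horizon quadratic costs whose tracking weights are proportional across the team, the least number of reals sent by a continuous encoder is asymptotic to $(4k/\pi^2)\,\ell\ln(N/\ell)$ when $\ell\to\infty$, $N/\ell\to\infty$ and $\ln\ln N=o(\ell)$. For finite-horizon, time-invariant convex costs with input and separation constraints and no terminal ingredients, the plans of first-order agents are, up to closure, exactly the sequences with $|x_t-x_s|\le 1-s/t$ for $s<t$. The number of reals is then asymptotic to $\ln(\eps N)/(2\eps)$ when $\eps\to0$ and $\eps N\to\infty$. In the same constrained setting, the plans of second-order agents are dense among all sequences in the workspace for $N\ge5$, so no compression is possible. The least number of bits is also found in each case.
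\end{abstract}

\section{Introduction}
Distributed MPC coordinates a team of vehicles by letting each one optimize its motion against the plans announced by its neighbors. The price is that whole trajectories cross the network at every sampling instant. Franco et al.\ \cite{Franco} analyzed cooperative MPC with delayed information. El-Ferik et al.\ \cite{ElFerik} replaced each plan by the weights of a small neural network, reducing 300 numbers to 84 in their example, and studied practical stability under an assumed bound on the reconstruction error. Autoencoders \cite{Schiz1} and recurrent encoders \cite{Schiz2} have since been trained for the same task and assessed empirically. Quantized spline coefficients are transmitted in \cite{Wengle}. Quantization of the iterates of distributed optimization is analyzed in \cite{Pu}, where each entry is shortened but all entries are sent. Exponentially coarsening time grids are justified in \cite{Shin} by the weak influence of the distant future on the first input, which is a different requirement from accuracy along the whole plan. Bounds of order $\ln N\ln(1/\eps)$ are known for responses of linear systems with a symmetric state matrix \cite{Hazan}, through singular value estimates of the kind in \cite{BT}. They do not cover directed networks, whose dynamics are far from symmetric, or active constraints. To our knowledge, neither a lower bound on the size of a transmitted plan nor an accuracy guarantee that is uniform over networks is available.

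In this note, we ask how many numbers a packet such as that of \cite{ElFerik} has to contain. A plan is an optimal response to other plans, which were themselves optimal responses. The question is how much complexity this recursion can create. With $\ell=\ln(1/\eps)$, and for the scalar integrator agents of Section~\ref{S:prelim}, the contributions are the following:
(a) without constraints, for infinite-horizon quadratic costs with proportional tracking weights, $(4k/\pi^2+o(1))\,\ell\ln(N/\ell)$ reals are necessary and sufficient in the regime of Theorem~\ref{T:quad}, and subsampling on a geometric grid attains this;
(b) with finite-horizon convex costs and constraints and no terminal ingredients, the closure of the set of first-order plans is an explicit polytope, and the number becomes $(1+o(1))\ln(\eps N)/(2\eps)$ as $\eps\to0$, $\eps N\to\infty$;
(c) in the setting of (b), second-order plans are incompressible for $N\ge5$;
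(d) matching bounds are obtained for bits, with no assumption on the encoder;
(e) the decoder can be chosen so that the error per packet does not grow when compression is placed inside the feedback loop.
All counts are worst cases over finite teams and initial states, and packets are coded one at a time. The upper bounds hold for all delays. The lower bounds in (b) and (c) use agents that solve in sequence within one sampling period.

Several tools are classical. Widths and entropy of Lipschitz and analytic classes go back to \cite{KT}, and the use of Blaschke products for widths is developed in \cite{FM}. The regularity we exploit is related to the smoothing produced by square roots of linear \cite{Bala} and monotone \cite{Barbu} operators. We also use doubling of variables, as in \cite{AC}, and the lattice argument of \cite{Stone}. What is new is the identification of the sets of plans to which these tools apply, uniformly over heterogeneous teams and delays.

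\section{Preliminaries}\label{S:prelim}
Prediction time is $t=0,1,\dots$, with $t=0$ the current instant. We write $\nabla x_t=x_{t+1}-x_t$, $Ax_t=2x_t-x_{t-1}-x_{t+1}$ and $\|x\|=\max_{0\le t\le N}|x_t|$. The relation $a\sim b$ means $a/b\to1$.

\subsection{Distributed Multi-Agent MPC}
An agent of order $k$ obeys $\nabla^kx_t=u_t$, so its current state fixes $x_0,\dots,x_{k-1}$. Here $x_t$ is a scalar position, measured from the agent's slot in the formation and scaled to the workspace $[0,1]$. The agent holds finitely many \emph{references} $w^j$, each a constant way-point or a trajectory received from a neighbor. We consider two local problems.

\begin{pbm}[Without constraints]\label{P:quad}
Fix $S(\sigma)=\sum_{l=0}^{k-1}S_l\sigma^l$ with $S_0=1$ and $S_l\ge0$, common to the team. An agent has its own $P(\sigma)=\sum_{l=1}^kP_l\sigma^l$ with $P_l\ge0$, and its own weights $a_j>0$ with $\sum_ja_j=1$. Find $(x_t)_{t\ge0}$ with values in $[0,1]$ such that no change of finitely many $x_t$, $t\ge k$, by arbitrary real amounts lowers
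\[
\sum_{t\ge0}\Big[\sum_{l=1}^kP_l(\nabla^lx_t)^2+\sum_ja_j\sum_{l=0}^{k-1}S_l\big(\nabla^l(x-w^j)_t\big)^2\Big].
\]
\end{pbm}
Only the finitely many altered terms are compared, so the sum need not converge. By convexity, the solutions are exactly the $[0,1]$-valued sequences satisfying
\begin{equation}\label{E:EL}
P(A)x_t+S(A)(x-w)_t=0\quad(t\ge k),\qquad w=\sum_ja_jw^j .
\end{equation}
A common $S$ means that all tracking weights are multiples of one diagonal matrix, as in the example of \cite{ElFerik}. Linear drag is covered too: penalizing $u=\nabla^2x+\mu\nabla x$ with $0\le\mu\le1$ gives \eqref{E:EL} with $P$ proportional to $\mu^2\sigma+(1-\mu)\sigma^2$.

\begin{pbm}[With constraints]\label{P:conv}
An agent has its own closed convex functions $h,q_j:\mathbb R\to\mathbb R\cup\{+\infty\}$, where $h$ is smallest at $0$ and at least one $q_j$ is strictly convex on its domain. Given $x_0,\dots,x_{k-1}$, find the $x\in[0,1]^{N+1}$ that minimizes
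\[
\sum_{t=0}^{N-k}h(\nabla^kx_t)+\sum_{t=k}^N\sum_jq_j(x_t-w^j_t).
\]
Only instances with a finite minimum are considered.
\end{pbm}
Infinite values express input limits and separation constraints $x_t-w^j_t\ge c$ or $x_t-w^j_t\le c$, which is collision avoidance in a single lane.

A packet of age $\Delta$ is used as $D^\Delta w$. Here $Dw_t=w_{t+1}$ in Problem~\ref{P:quad}, while in Problem~\ref{P:conv} the last value is held: $Dw_t=w_{\min(t+1,N)}$. A \emph{plan} is a sequence obtained from constants in $[0,1]$ in finitely many steps, each of which either applies $D$ or solves the local problem with references already obtained. Costs and initial states may be chosen freely at every step.

This definition covers all finite teams started from constant guesses, with switching directed topologies, changing way-points, any number of iterations per sample, and arbitrary delays and losses. Conversely, every plan occurs in some team: give each solve to a separate agent that joins at the appropriate instant. We denote by $\cQ_k$ and $\cC_k$ the closures, under pointwise convergence, of the sets of plans of order-$k$ agents for Problems~\ref{P:quad} and~\ref{P:conv}. Both sets are compact. The set $\cQ_k$ is convex, because $x=\sum_ja_jw^j$ solves \eqref{E:EL} with $P=0$.

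\subsection{Data Compression}
A code of accuracy $\eps$ for a set $K$ consists of an encoder on $K$ and a decoder whose output $\tilde x$ satisfies $\|x-\tilde x\|\le\eps$ for all $x\in K$. Let $n_\eps(K)$ be the least $n$ for which this is possible with a continuous encoder into $\mathbb R^n$. Let $b_\eps(K)$ be $\log_2$ of the least number of messages of an arbitrary encoder. Decoders are unrestricted. In particular, $b_\eps$ is a lower bound for neural networks with finite-precision weights, however they are trained.

Our encoders into $\mathbb R^n$ only take samples. For $0<\delta\le1$ and $M\ge4$, the grid $T(\delta,M)$ contains all integers from $0$ to $\lceil M^2/\delta\rceil$. It continues by $t\mapsto\lfloor(1+\delta)t\rfloor$ while $t<N/(2M^2)$, and by $t\mapsto\lfloor(1+\delta/2)t\rfloor$ afterwards. Points beyond $N$ are dropped and $N$ is added. Steps of the first kind multiply $t$ by at least $1+\delta(1-M^{-2})$, and the remaining points number $O(1/\delta)$ for fixed $M$. Hence
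\begin{equation}\label{E:grid}
|T(\delta,M)|\le(1+o(1))\frac{\ln(\delta N)}{(1-M^{-2})\,\delta}\qquad(\delta\to0,\ \delta N\to\infty).
\end{equation}
Algorithm~\ref{A:main} places a code in the control loop.

\begin{algorithm}
\caption{Distributed MPC with Compressed Plans}\label{A:main}
\begin{algorithmic}[1]
\State \textbf{Decode} each received message into some plan that has this message
\State \textbf{Shift} the decoded plan by the age of its packet
\State \textbf{Solve} the local problem and apply the first input
\State \textbf{Encode} the new plan and transmit it with a time stamp
\end{algorithmic}
\end{algorithm}

\section{Compression Analysis}
We begin with a general result that reduces both counts to linear questions. Let $K$ be a compact set of $[0,1]$-valued sequences. Let $\overline n(u)$ be the least number of instants in $\{0,\dots,N\}$ such that any $x,y\in K$ agreeing at these instants satisfy $\|x-y\|\le e^{-u}$. Let $\underline n(u)$ be the largest dimension of a linear space $V$ of sequences, on which $\|\cdot\|$ is a norm, such that $\frac12+f\in K$ whenever $f\in V$ and $\|f\|\le e^{-u}$. The following is a version of standard relations between widths and entropy \cite{DHM,Carl,Zak}.

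\begin{thm}\label{T:gen}
For $u<\ell$ we have $\underline n(u)\le n_\eps(K)\le\overline n(\ell)$. If $K$ is convex, $v\ge2$ and $J\ge2$ is an integer, then
\begin{align}
b_\eps(K)\ln2&\le(v+\ln15)\sum_{j=1}^J\overline n(jv)&&\text{for }\eps=5e^{-Jv},\label{E:bup}\\
b_\eps(K)\ln2&\ge(v-\ln5)\sum_{j=1}^{J-1}\underline n(jv)&&\text{for }\eps=e^{-Jv}/J.\label{E:blow}
\end{align}
\end{thm}
\begin{proof}
For the upper bound on $n_\eps$, send the samples and decode to any member of $K$ that matches them. If a continuous encoder uses fewer than $\dim V$ reals, the Borsuk--Ulam theorem gives $f\in V$ with $\|f\|=e^{-u}>\eps$ such that $\frac12\pm f$ have the same message. No output is within $\eps$ of both.

For \eqref{E:bup}, let $K'\subseteq K$ be compact and convex, of diameter at most $5e^{-(j-1)v}$. Let $E$ be the sampling map for $\overline n(jv)$ and put $\lambda=e^{-v}/5$. By comparison of volumes, the symmetric convex set $Z=E(K'-K')$ is covered by at most $(3/\lambda)^{\overline n(jv)}$ translates of $\lambda Z$. So is $EK'$, and the preimages cover $K'$ by compact convex pieces. If $x,y$ lie in one piece, then $E(x-y)=2\lambda Ez$ with $z\in K'-K'$. The sequence $(x-y-2\lambda z)/3$ lies in $K-K$ and has zero samples, so $\|x-y\|\le3e^{-jv}+2\lambda\|z\|\le5e^{-jv}$. Starting from $K'=K$ and repeating for $j=1,\dots,J$ gives \eqref{E:bup}.

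For \eqref{E:blow}, consider the ball of radius $e^{-jv}$ in the space defining $\underline n(jv)$. By comparison of volumes it contains a set $F_j$ of at least $(e^v/5)^{\underline n(jv)}$ points with mutual distances at least $5e^{-(j+1)v}$. The sequences $\frac12+J^{-1}\sum_{j=1}^{J-1}f_j$, $f_j\in F_j$, lie in $K$. Two of them that first differ at index $j$ are at distance at least $J^{-1}e^{-(j+1)v}\big(5-2/(1-e^{-v})\big)>2\eps$, so they need different messages.
\end{proof}

\subsection{Plans of Agents without Constraints}
\begin{thm}\label{T:quad}
Fix $k$ and $S$ in Problem~\ref{P:quad}. If $\ell\to\infty$, $N/\ell\to\infty$ and $\ln\ln N=o(\ell)$, then
\[
n_\eps(\cQ_k)\sim\frac{4k}{\pi^2}\,\ell\ln\frac N\ell,\qquad
b_\eps(\cQ_k)\sim\frac{2k}{\pi^2\ln2}\,\ell^2\ln\frac N\ell .
\]
The upper bounds hold without the condition on $\ln\ln N$.
\end{thm}
The proof uses four lemmas. The first shows that every plan extends analytically to any sector of half-angle less than $\pi/(4k)$, with a bound that does not deteriorate from one agent to the next.

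\begin{lem}\label{L:sector}
Let $0<\theta<\pi/(4k)$. There is $C=C(k,S,\theta)$ such that for every $x\in\cQ_k$ and every real $\tau\ge2k$, some $F$ holomorphic in $|\arg z|<\theta$ satisfies
\[
|F(z)|\le C(1+|z|/\tau)^{2k},\qquad x_t=F(t-4\tau)\ \text{ for all integers }t>4\tau .
\]
\end{lem}
\begin{proof}
By Montel's theorem it suffices to treat plans. If $x$ solves \eqref{E:EL} with references $w^j$, then $Dx$ solves it with references $Dw^j$. Hence every plan can be built from constants using \eqref{E:EL} alone. Constants $C$, $C_1$, $C_2$ below depend only on $k,S,\theta$.

\emph{Step 1: symbols.} Let
\[
\Omega=\{s\ne0:|\arg s|\le\tfrac\pi2+\theta,\ |\im s|\le\pi\},\qquad W=\{s\in\Omega:|\arg s|\ge\tfrac\pi2-\theta\}.
\]
For $s=\beta+i\alpha$ we have $Ae^{-st}=\sigma e^{-st}$ with $\sigma=4\sin^2\frac{\alpha-i\beta}2$. On $W$ we have $\tanh\frac{|\beta|}2\cot\frac{|\alpha|}2\le|\beta/\alpha|\le\tan\theta$, so $|\arg\sigma|\le2\theta$. Also $|s|^2/C\le|\sigma|\le C$ there.

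Put $\gamma=\cos2k\theta>0$. If $R\ne0$ is a polynomial of degree at most $k$ with nonnegative coefficients, then $\arg R(\sigma)$ lies between $0$ and $k\arg\sigma$, and $|R(\sigma)|\ge\gamma R(|\sigma|)$. With $d=P(\sigma)/S(\sigma)$ it follows that, on $W$,
\begin{equation}\label{E:symbol}
\gamma\le|S(\sigma)|\le C,\qquad P(|\sigma|)\le C|d|,\qquad|1+d|\ge1+\re d\ge1+\gamma|d| .
\end{equation}

\emph{Step 2: a localized transform.} Fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\re s>0$ put $\varphi_t=\chi(t/\tau)e^{-st}$ and $\hat x(s)=\sum_t\varphi_tx_t$. Summation by parts gives
\[
\sum_t\varphi_t\,R(A)x_t=R(\sigma)\hat x+\mathcal E_R,\qquad \mathcal E_R=\sum_t\big(R(A)\varphi-R(\sigma)\varphi\big)_t\,x_t .
\]
Only $\tau-k<t<2\tau+k$ contribute to $\mathcal E_R$, so it is a Laurent polynomial in $e^{-s}$. For these $t$, bounding differences by derivatives gives $|A^l\varphi_t|\le C(|s|+1/\tau)^{2l}e^{3\tau\max(0,-\re s)}$ for $l\le k$. Since $|x_t|\le1$, on $W$ we obtain
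\begin{equation}\label{E:comm}
|\mathcal E_R|\le CR(|\sigma|)B(s),\qquad B(s)\triangleq\tau\Big(1+\frac1{\tau|s|}\Big)^{2k}e^{3\tau\max(0,-\re s)} .
\end{equation}

\emph{Step 3: induction through the network.} Let $Y_x=\sum_t\varphi_tS(A)x_t=S(\sigma)\hat x+\mathcal E_S$. We claim that for every plan, $Y_x$ is a rational function of $e^{-s}$ with $|Y_x|\le C_2B$ on $W$. For a constant $x\equiv c$,
\[
Y_x=\frac c{1-e^{-s}}\sum_t\big(\chi(t/\tau)-\chi((t-1)/\tau)\big)e^{-st},
\]
and the claim holds for large $C_2$ because $|1-e^{-s}|\ge|s|/C$ on $W$. Now let $x$ solve \eqref{E:EL} with references that satisfy the claim. Their average $w$ satisfies it too. Multiplying \eqref{E:EL} by $\varphi_t$ and summing gives
\[
(1+d)Y_x=Y_w+d\,\mathcal E_S-\mathcal E_P .
\]
By \eqref{E:symbol} and \eqref{E:comm}, $|d\,\mathcal E_S-\mathcal E_P|\le C_1|d|B$, with $C_1$ independent of $C_2$. If $C_2\ge C_1/\gamma$, then
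\[
|Y_x|\le\frac{C_2+C_1|d|}{1+\gamma|d|}\,B\le C_2B ,
\]
which proves the claim. Thus $\hat x=(Y_x-\mathcal E_S)/S(\sigma)$ is rational in $e^{-s}$, and $|\hat x|\le CB$ on $W$. On $\Omega\setminus W$ the defining series gives $|\hat x|\le1/\re s\le CB$. So $\hat x$ has no pole in $\Omega$ and $|\hat x|\le CB$ there.

\emph{Step 4: inversion.} Define the entire function
\[
F(z)=\frac1{2\pi i}\int\hat x(s)e^{s(4\tau+z)}\,ds,
\]
the integral being along any path in $\Omega$ from $-\pi\tan\theta-i\pi$ to $-\pi\tan\theta+i\pi$. If $t=4\tau+z>4\tau$ is an integer, take the polygonal path through $1-i\pi$ and $1+i\pi$. The horizontal parts cancel by periodicity, and the vertical part gives $x_t$.

If $|\arg z|<\theta$, put $\rho=1/(\tau+|z|)$ and follow the rays $\arg s=\pm(\frac\pi2+\theta)$, joined by the arc $|s|=\rho$. On the rays $\re(sz)\le0$, so the integrand is at most $C\tau(\tau\rho)^{-2k}e^{-\tau|s|\sin\theta}$ in modulus. On the arc, whose length is at most $2\pi/\tau$, it is at most $C\tau(\tau\rho)^{-2k}$. Hence $|F(z)|\le C(\tau\rho)^{-2k}$, as required.
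\end{proof}

\begin{lem}\label{L:up}
For $K=\cQ_k$, $\overline n(u)\le(4k/\pi^2+o(1))\,u\ln(N/u)$ as $u\to\infty$ and $N/u\to\infty$.
\end{lem}
\begin{proof}
Fix $\theta<\pi/(4k)$ and $M\ge4$, and let $\delta\le1/(8k)$. Let $x\in\cQ_k-\cQ_k$ vanish on $T=T(\delta,M)$, and let $t\le N$ lie outside $T$. Then $t>M^2/\delta$, so $\tau=t/(4M^2)\ge2k$. Take the difference $F$ of the two functions supplied by Lemma~\ref{L:sector}. The function $F(z)/(1+z/\tau)^{2k}$ is bounded by a constant $C$ in the sector. It vanishes at $t'-4\tau$ for all $t'\in T$ with $t'\ge t/M$. Mapping the sector onto a half-plane by $z\mapsto z^{\pi/(2\theta)}$ and dividing by Blaschke factors gives
\[
|x_t|\le C(4M^2)^{2k}\exp\Big[-\sum_{t'}g\Big(\Big|\ln\frac{t'-4\tau}{t-4\tau}\Big|\Big)\Big],\qquad g(v)=-\ln\tanh\frac{\pi v}{4\theta}.
\]
The function $g$ is positive and decreasing, and $\int_0^\infty g=\pi\theta/2$. Because $4\tau\le\min(t,t')/M$, the argument of $g$ is at most $\kappa|\ln(t'/t)|$, where $\kappa=M/(M-1)$.

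Let $I=\lfloor\delta^{-1}\ln M\rfloor$. If $t\le N/M$, then for $i\le I$ the $i$th grid point on either side of $t$ has $|\ln(t'/t)|\le i\delta$. If $t>N/M$, then for $i\le2I$ the $i$th grid point to the left has $|\ln(t'/t)|\le i\delta/2$. In both cases the sum is at least
\[
2\sum_{i=1}^Ig(\kappa i\delta)=\frac{c+o(1)}\delta\quad(\delta\to0),\qquad c=\frac2\kappa\int_0^{\kappa\ln M}g .
\]
So for any fixed $c'\in(0,c)$, the choice $\delta=c'/u$ gives $\|x\|\le e^{-u}$ for large $u$. Now use \eqref{E:grid}, and note that $c\to\pi^2/(4k)$ as $M\to\infty$ and $\theta\uparrow\pi/(4k)$.
\end{proof}

The angle $\pi/(4k)$ cannot be improved, because a platoon amplifies any slow oscillation that is slightly more damped.

\begin{lem}\label{L:platoon}
Fix $\pi/(4k)<\theta<\pi/(2k)$ and $\bar\Delta\ge0$. There is $\rho_0\in(0,2/5]$ with the following property. Let $p=\rho e^{i(\pi/2-\theta)}$ with $0<\rho\le\rho_0$, let $\zeta=(1-p)/(1+p)$, and let $c\in\mathbb C$, $|c|\le\frac14$. Then $\frac12+\re(c\zeta^t)$ is a uniform limit of plans of the last vehicle in platoons of identical agents behind a leader at rest. The packet ages along the platoon may be prescribed arbitrarily in $\{0,\dots,\bar\Delta\}$.
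\end{lem}
\begin{proof}
We have $A\zeta^t=\sigma\zeta^t$ with $\sigma=-4p^2/(1-p^2)=4\rho^2e^{-2i\theta}(1+O(\rho^2))$. Put $\gamma=-\cos2k\theta\in(0,1)$, and give every vehicle $P(\sigma)=P_k\sigma^k$ with $P_k=\gamma(2\rho)^{-2k}$. As $\rho\to0$, the number $\mu=1+P(\sigma)/S(\sigma)$ tends to $1+\gamma e^{-2ik\theta}$, which has modulus $\sqrt{1-\gamma^2}$. Choose $\rho_0$ and $r<1$ so that $|\mu||\zeta|^{-\bar\Delta}\le r$ for $\rho\le\rho_0$.

Let vehicle $m$ follow vehicle $m+1$ with age $\Delta_m$, for $0\le m<L$. Put $c_0=c$, $c_{m+1}=\mu\zeta^{-\Delta_m}c_m$ and $f^m_t=\re(c_m\zeta^t)$. Then $f^m$ satisfies \eqref{E:EL} with $w=D^{\Delta_m}f^{m+1}$, and $|c_m|\le r^m/4$.

It remains to replace $f^L$ by zero. Write $|e|_S^2=\sum_t\sum_lS_l(\nabla^le_t)^2$ and put $e^L=-f^L$. Recursively, let $e^m$ minimize $P_k\sum_t(\nabla^ke_t)^2+|e-D^{\Delta_m}e^{m+1}|_S^2$ over square-summable $e$ with $e_0=\dots=e_{k-1}=0$. Then $e^m$ satisfies \eqref{E:EL} with $w=D^{\Delta_m}e^{m+1}$. Testing optimality in the direction $e^m$ gives $|e^m|_S\le|D^{\Delta_m}e^{m+1}|_S\le|e^{m+1}|_S$. Hence
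\[
\sup_t|e^m_t|\le|f^L|_S=O(r^L\rho^{-1/2}).
\]
For large $L$, the sequences $x^m=\frac12+f^m+e^m$ therefore lie in $[0,1]$. They are the plans of a platoon with $x^L\equiv\frac12$, and $x^0\to\frac12+f^0$ uniformly as $L\to\infty$.
\end{proof}

\begin{lem}\label{L:low}
For $K=\cQ_k$, $\underline n(u)\ge(4k/\pi^2-o(1))\,u\ln(N/u)$ when $u\to\infty$, $N/u\to\infty$ and $\ln\ln N=o(u)$.
\end{lem}
\begin{proof}
Fix $\theta$ and $\rho_0$ as in Lemma~\ref{L:platoon}, fix $\eta\in(0,1)$, and put $\delta=2\pi\theta/((1-\eta)u)$. Take all points $p=\rho_0e^{-\nu\delta}e^{\pm i(\pi/2-\theta)}$, $\nu=0,1,\dots$, with $\re p\ge2u/N$. Let $\zeta_1,\dots,\zeta_m$ be their images under $p\mapsto(1-p)/(1+p)$. Then
\[
m\sim\frac{1-\eta}{\pi\theta}\,u\ln\frac Nu,\qquad\ln m=o(u),\qquad|\zeta_j|^N\le e^{-2u},
\]
the last because $|\zeta|^2=1-4\re p/|1+p|^2\le1-2\re p$. Let $V$ be the space of real sequences $f_t=\sum_jc_j\zeta_j^t$. It has dimension $m$.

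Let $B_j$ be the Blaschke product whose zeros are the points other than $\zeta_j$. The factor belonging to $p'$ has modulus $|p-p'|/|p+\bar p'|$ at the image of $p$. For $p'=\bar p$ this is $\cos\theta$. A conjugate pair with $|p'/p|=e^v\ne1$ contributes $e^{-G(v)}$, where, with $y=e^{-|v|}$,
\[
G(v)=\ln\frac{1+y}{1-y}-\ln\Big|\frac{1+ye^{2i\theta}}{1-ye^{2i\theta}}\Big|=2\sum_{l\text{ odd}}\frac{1-\cos2l\theta}l\,e^{-l|v|}.
\]
Thus $G$ is positive and decreasing in $|v|$, and $\int_{\mathbb R}G=4\sum_{l\text{ odd}}(1-\cos2l\theta)/l^2=2\pi\theta$. Comparing $\sum_{\nu\ne0}G(\nu\delta)$ with this integral gives $|B_j(\zeta_j)|\ge e^{-(1-\eta)u}\cos\theta$.

Write $B_j(\zeta)=\sum_t\beta_t\zeta^t$. Hardy's inequality \cite{Duren} states that $\sum_{t\ge0}|g_t|/(t+1)\le\pi\|g\|_{H^1}$ for $g=\sum_tg_t\zeta^t$. The mean of $|B_j'|$ on the unit circle is $m-1$, so taking $g=B_j'$ yields $\sum_t|\beta_t|\le\pi m$. Since $\sum_t\beta_tf_t=c_jB_j(\zeta_j)$,
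\[
\sum_j|c_j|\le\frac{\pi m^2e^{(1-\eta)u}}{\cos\theta}\,\sup_t|f_t|\le\frac{e^u}8\Big(\|f\|+e^{-2u}\sum_j|c_j|\Big)
\]
for large $u$. Hence $\sum_j|c_j|\le e^u\|f\|/4$, and in particular $\|\cdot\|$ is a norm on $V$. If $\|f\|\le e^{-u}$, then $\frac12+f$ is a convex combination of sequences from Lemma~\ref{L:platoon}, so it lies in $\cQ_k$. Therefore $\underline n(u)\ge m$. Let $\eta\downarrow0$ and $\theta\downarrow\pi/(4k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:quad}]
The claim on $n_\eps$ follows from Theorem~\ref{T:gen} with $u=\ell-1$ and Lemmas~\ref{L:up} and~\ref{L:low}. For bits, fix $J$ and take $v=(\ell+\ln5)/J$ in \eqref{E:bup} and $v=(\ell-\ln J)/J$ in \eqref{E:blow}. Since $\ln(N/(jv))\sim\ln(N/\ell)$, the lemmas place $b_\eps\ln2$ between the two values $(2k/\pi^2)(1\pm1/J+o(1))\,\ell^2\ln(N/\ell)$. Let $J\to\infty$.
\end{proof}

\begin{rem}
The lower bound does not rely on huge teams. Up to an error $\eps^2$, each sequence it uses is produced by one agent averaging $O(\ell\ln N)$ platoons of $O(\ell+\ln N)$ vehicles each.
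\end{rem}

\begin{rem}
The assumption of a common $S$ cannot be dropped. For $k=2$, $P=0$ and $S_1=\zeta/(1-\zeta)^2$ with $0<\zeta<1$, equation \eqref{E:EL} is solved by $x_t=w_t+c\zeta^t$. If $S_1$ may vary between agents, a long chain adding such terms in small increments reaches $\frac12+f$ for every $f$ in their span with $\sup_t|f_t|<\frac12$. That span is uniformly dense in the sequences tending to zero, so no compression would be possible.
\end{rem}

\subsection{Plans of First-Order Agents with Constraints and Collision Avoidance}
Separation constraints let an agent take the maximum or minimum of its neighbors' plans. This destroys analyticity, but it also reduces the description of $\cC_k$ to pairs of instants. The set $\cC_k$ is invariant under $x\mapsto1-x$, so
\[
d_k(s,t)\triangleq\max_{x\in\cC_k}(x_t-x_s)
\]
is symmetric in $s$ and $t$.

\begin{lem}\label{L:lattice}
$\cC_k=\{y\in[0,1]^{N+1}:|y_t-y_s|\le d_k(s,t)\text{ for all }s,t\}$.
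\end{lem}
\begin{proof}
Take $h\equiv0$ and matching initial states. An agent attracted quadratically to the way-point $0$ and constrained by $x\ge w^1$, $x\ge w^2$ plans $\max(w^1,w^2)$. Minima follow by symmetry. The single cost $q(z)=(z-c)^2$ gives $w+c$ clipped to $[0,1]$. These operations are continuous, so they preserve $\cC_k$.

Let $y$ satisfy the inequalities, and let $s\ne t$ with $y_t\ge y_s$. Choose $x\in\cC_k$ with $x_t-x_s\ge y_t-y_s$, clip it to $[x_s,x_s+y_t-y_s]$, and add $y_s-x_s$. The result $g^{st}=g^{ts}\in\cC_k$ agrees with $y$ at $s$ and $t$. Then $y=\max_t\min_{s\ne t}g^{st}\in\cC_k$. The other inclusion is the definition of $d_k$.
\end{proof}

\begin{thm}\label{T:first}
For first-order agents solving Problem~\ref{P:conv},
\begin{equation}\label{E:polytope}
\cC_1=\big\{x\in[0,1]^{N+1}:|x_t-x_s|\le1-s/t\ \text{ for }0\le s<t\le N\big\}.
\end{equation}
As $\eps\to0$ and $\eps N\to\infty$,
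\[
n_\eps(\cC_1)\sim\frac{\ln(\eps N)}{2\eps},\qquad b_\eps(\cC_1)\sim\frac{\ln(\eps N)}\eps .
\]
\end{thm}
In particular, whatever the team and its costs, the planned speed obeys $|u_{t-1}|\le1/t$.
\begin{proof}
\emph{The set.} An agent starting at $0$, with way-point $1$, speed limit $1/t$ and no other input cost, plans $x_i=\min(i/t,1)$. So $d_1(s,t)\ge1-s/t$, and Lemma~\ref{L:lattice} gives the inclusion $\supseteq$.

The right side of \eqref{E:polytope} is closed, contains the constants and is invariant under $D$. It remains to show that it contains the solution $x$ of Problem~\ref{P:conv} whenever it contains all $w^j$. Suppose not. By the symmetry $x\mapsto1-x$, we may assume that
\[
\Phi(s,t)=x_t-x_s-1+s/t\qquad(0\le s\le t,\ 1\le t\le N)
\]
has a positive maximum. Choose a maximizer with $s$ smallest. Then $1\le s<t$. Comparison with the adjacent pairs gives
\[
\nabla x_{s-1}<\frac1t\le\nabla x_s,\qquad\nabla x_{t-1}\ge\frac s{t(t-1)}>0,\qquad\nabla x_t\le\frac s{t(t+1)}\ \text{ if }t<N .
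\]
Lower $x_t$ by a small $\eta>0$, and then raise $x_s$ by $\eta$. The sequence stays in $[0,1]$ because $x_t>x_s$, and $x_0$ is unchanged. Each move brings two consecutive inputs closer while keeping their sum. The only exception is the first move when $t=N$, which reduces a positive input. As $h$ is convex and smallest at $0$, the input cost does not increase.

For every $j$ we have $(x_t-w^j_t)-(x_s-w^j_s)\ge\Phi(s,t)>0$. So the two affected arguments of $q_j$ are also brought closer with their sum unchanged. No $q_j$ contributes more than before, and a strictly convex one contributes less. This contradicts optimality and proves \eqref{E:polytope}.

\emph{Upper bounds.} By \eqref{E:polytope}, $x_t$ is a $1$-Lipschitz function of $v=\ln t$ for $t\ge1$. Every unsampled instant is within $\eps$ of $T(2\eps,M)$ in this variable, so holding the nearest sample has accuracy $\eps$. The bound on $n_\eps$ follows from \eqref{E:grid} with $M\to\infty$.

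For bits we use the broken-line code of \cite{KT}. First send $\lfloor x_0/\eps\rfloor$ and the increments of $\lfloor x_t/\eps\rfloor$ for $t\le\lceil1/\eps\rceil$. The increment at $t$ has at most $3+2/(t\eps)$ possible values, so this costs $O(1/\eps)$ bits. From there, interpolate $x$ to a $1$-Lipschitz function of $v$, and follow it by a broken line whose slope is $+1$ or $-1$ on each successive interval of length $\eps$. If the error is at most $\eps$ at one node, one of the two slopes keeps it so at the next, and the error is monotone in between. This costs at most $\ln(\eps N)/\eps+1$ bits.

\emph{Lower bounds.} Fix $\eta\in(0,\frac12)$ and put $\eps'=(1+\eta)\eps$. Given $\delta>0$, take the nodes $t_1=\lceil1/(\eta\eps)\rceil$, $t_{i+1}=\lceil e^\delta t_i\rceil$ up to $N$. There are $m\ge(1-o(1))\ln(\eps N)/(\delta+\eta\eps)$ of them. Consider $[0,1]$-valued sequences that are linear in $\ln t$ between nodes and constant before the first node and after the last. Such a sequence belongs to $\cC_1$ if its slopes are at most $1-\eta$ in modulus and its oscillation is at most $\eta$, because
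\[
\min\big((1-\eta)v,\eta\big)\le\frac v{1+v}\le1-e^{-v}\qquad(v\ge0).
\]
With $\delta=2\eps'/(1-\eta)$, all node values in $[\frac12-\eps',\frac12+\eps']$ are allowed for small $\eps$. Theorem~\ref{T:gen} then gives $n_\eps\ge m$.

With $\delta=\eps'/(1-\eta)$, a fixed integer $L$ and small $\eps$, the node values may follow any walk with steps $\pm\eps'$ that starts at $\frac12$ and returns there every $2L$ steps. This gives at least $\binom{2L}L^{\lfloor(m-1)/(2L)\rfloor}$ members of $\cC_1$ with mutual distances at least $2\eps'>2\eps$. Letting $L\to\infty$ and $\eta\downarrow0$ completes the proof.
\end{proof}

\subsection{Plans of Second-Order Agents with Constraints and Collision Avoidance}
One might expect inertia to make plans smoother. However, an agent that cannot follow a sharp corner starts its maneuver early, and in doing so it can plan a steeper step than any in its reference. A team can repeat this effect.

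\begin{thm}\label{T:second}
For second-order agents solving Problem~\ref{P:conv} with $N\ge5$, $\cC_2=[0,1]^{N+1}$. Hence, for $0<\eps<\frac12$,
\[
n_\eps(\cC_2)=N+1,\qquad b_\eps(\cC_2)=(N+1)\log_2\lceil1/(2\eps)\rceil .
\]
Only quadratic position costs, symmetric acceleration limits, separation constraints and the workspace bounds are needed.
\end{thm}
\begin{proof}
Fix $\beta\in(0,1)$. Put $\psi(1)=1$, and $\psi(m)=1+\beta$ for $m\ge2$. Let
\[
\lambda=\min_{s<t}\frac{d_2(s,t)}{\psi(t-s)},
\]
and let $(s,t)$ attain the minimum. A coasting agent plans $x_i=i/N$, so $\lambda>0$. Suppose that $\lambda(1+\beta)<1$.

Assume first that $t-s\ge3$ or $t\le N-2$. Define $p$ by the following table, extend it by constants on both sides, and restrict it to $\{0,\dots,N\}$. Here $c=(1+\beta)/2$, and $Ap$ vanishes at the indices not listed.
\[
\begin{array}{c|c|l|l|c}
t-s&\text{first index}&\text{values of }p&\text{values of }Ap&v\\\hline
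1&s&0,\ 1,\ 1+\beta,\ \beta&-1,\ 1-\beta,\ 1+\beta,\ -1&t+1\\
2&s&0,\ c,\ 2c,\ 2c,\ \beta,\ 0&-c,\ 0,\ c,\ 1,\ \beta-1,\ -\beta&t+1\\
\ge3&t-3&0,\ \beta,\ 1+\beta&-\beta,\ \beta-1,\ 1&t-1
\end{array}
\]
In each case $|p_i-p_j|\le\psi(|i-j|)$ for $i\ne j$, and $p_t-p_s=\psi(t-s)$. Moreover $1\le v\le N-1$, $|v-t|=1$, $v-s\ge2$, and $Ap_v>|Ap_i|$ for all $i\ne v$. By Lemma~\ref{L:lattice}, the sequence $f=\frac12+\lambda(p-c)$ belongs to $\cC_2$. It takes values in $(0,1)$, and $f_t-f_s=d_2(s,t)$.

Let $e$ have entries $1,-2,1$ at $v-1,v,v+1$ and zeros elsewhere. Put $x=f+\eta e$ and $a=Ax_v=Af_v-6\eta$. For small $\eta>0$, $x$ lies in
\[
Z=\{y\in[0,1]^{N+1}:|Ay_i|\le a\text{ for }1\le i\le N-1\}.
\]
It is the orthogonal projection of $f$ onto the half-space $\{y:Ay_v\le a\}$, which contains $Z$. So it is also the projection of $f$ onto $Z$. Therefore $x$ solves Problem~\ref{P:conv} with reference $f$, cost $q(z)=z^2$, $h$ the indicator of $[-a,a]$, and initial state $(x_0,x_1)$. The solution of this problem is a projection onto a fixed convex set, so it depends continuously on the reference, and $x\in\cC_2$. But $x_t-x_s=d_2(s,t)+\eta$, which is a contradiction.

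In the remaining case $t-s\le2$ and $t\ge N-1$, so $s\ge2$. Construct $f$ and $x$ as above for the pair $(N-t,N-s)$, and transform both by $y_i\mapsto1-y_{N-i}$. This isometry preserves $Z$ and the bounds $|f_i-f_j|\le\lambda\psi(|i-j|)$, so the same contradiction follows.

Thus $\min_{s<t}d_2(s,t)\ge\lambda\ge1/(1+\beta)$. Letting $\beta\downarrow0$ gives $d_2(s,t)=1$ for all $s\ne t$, and Lemma~\ref{L:lattice} gives the whole cube. The value of $n_\eps$ follows from Theorem~\ref{T:gen}. Finally, $[0,1]$ is covered by $\lceil1/(2\eps)\rceil$ intervals of length $2\eps$, and it contains that many points spaced by more than $2\eps$. Taking products gives $b_\eps$.
\end{proof}

\subsection{Team of Agents under Compression}
In closed loop an agent responds to decoded trajectories. If these were not plans, its response could leave the set for which the code was designed. The first line of Algorithm~\ref{A:main} prevents this.

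\begin{corol}
Let a team start from constant guesses and run Algorithm~\ref{A:main} with the encoder of any code of accuracy $\eps$ for $\cQ_k$ or $\cC_k$, according to the local problem used. As long as the local problems have solutions, every transmitted plan $x$ and its reconstruction $\tilde x$ satisfy $\|x-\tilde x\|\le2\eps$, for all topologies, delays and losses.
\end{corol}
\begin{proof}
By induction over the solves, all references are plans, so every transmitted $x$ is a plan. A plan with the received message therefore exists, and the decoder returns one, $\tilde x$. Both $x$ and $\tilde x$ are within $\eps$ of the output of the original decoder.
\end{proof}
For these models, the corollary supplies a uniform reconstruction bound of the kind assumed in \cite[Theorem 2]{ElFerik}. We make no claim about the computational cost of this decoder, or about closed-loop stability.

\section{Numerical Illustration}
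The following values are computed directly from the formulas and are not simulations. For $N=10^4$ and $\eps=10^{-2}$, the numbers of reals per packet are as follows.
\begin{center}
\begin{tabular}{l|cc}
&Problem~\ref{P:quad}&Problem~\ref{P:conv}\\\hline
first order&$14$&$230$\\
second order&$29$&$10001$
\end{tabular}
\end{center}
The last entry is exact. The other three are rounded leading terms, and are not guaranteed packet sizes at these finite parameters.

To see the mechanism of Theorem~\ref{T:second}, take $N=5$ and the reference $f=(0.2,0.2,0.6,0.8,0.4,0.4)$. Its steepest step is $0.4$ and its largest acceleration has modulus $0.6$. A follower at rest at $0.2$, with acceleration limit $0.54$ and quadratic position cost, plans $x=(0.2,0.2,0.61,0.78,0.41,0.4)$. It rounds the corner at $t=3$, and its steepest step grows to $0.41$.

\section{Conclusion}
For the scalar integrator models considered, we found the worst-case packet size of distributed MPC, in reals and in bits, including the leading constants. Without constraints and with proportional tracking weights, it is logarithmic in both horizon and precision, and no continuous encoder improves on geometric subsampling to leading order. With constraints, first-order agents keep the logarithmic dependence on the horizon but pay $1/\eps$ for precision. Constrained second-order agents admit no compression that is guaranteed for all teams. Any guarantee for them must therefore use further information, such as the size of the team, its particular costs and input limits, its delays, or earlier packets. Quantifying these savings, and treating terminal constraints and coupled planar dynamics, remain open.

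\end{document}
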